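# The Limits of Knowledge Transfer from Multiparty Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be learned from the private data of $M$ parties by letting locally trained classifiers vote on auxiliary unlabeled data. How close can this come to training on the pooled data? We study noiseless linear classification in $d$ dimensions with $n>d$ samples per party. One party attains error $O(d/n)$, and the pooled data give $O(d/(Mn))$. We show that every method based on these votes has worst-case error $\Omega\big(\frac dn(\epsilon M)^{-1/(d-2)}\big)$ at privacy level $1/M\le\epsilon\le1$. Without privacy, the bound holds with $\epsilon=1$. It allows arbitrary local classifiers, an arbitrary aggregator and any number of auxiliary samples. We also give a private method with exponent $1/(d+1)$. Improving on one party by a large constant factor therefore takes exponentially many parties. If $n\le d-3$, no number of parties beats guessing in the worst case.

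## 1 Introduction

Suppose that $M$ devices each hold $n$ labeled samples that they will not share, and that we want one accurate classifier for all of them. Each device can train a *local* classifier. A trusted entity can then let these classifiers vote on $N$ auxiliary unlabeled samples and train a *global* classifier from the votes. The hope is that a large crowd of small parties will do almost as well as a learner holding all $Mn$ samples.

This method was proposed by Hamm, Cao and Belkin (2016). Their Theorem 4 bounds the cost of $\epsilon$-differential privacy by $O(\epsilon^{-2}M^{-2})$, other parameters being fixed. The risk in that theorem is measured against the labels that the ensemble produces. As they point out, it does not compare the ensemble with a classifier trained on the pooled data, and they study that gap only by experiment. Could better local classifiers, or a better use of their votes, close it?

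In this paper, we show that they cannot, even for linearly separable data. Over a wide range of parameters, the best distribution-free error of any such method is

$$\Theta\Big(\frac dn\,(\bar\epsilon M)^{-1/d}\Big),\qquad \bar\epsilon=\min\{\epsilon,1\},$$

with absolute constants (Corollary 7). The obstacle is that the parties have the labels, while only the aggregator sees enough features to know what the labels mean. A vote joins the two through just one auxiliary sample at a time.

To summarize, we prove that:

1. error $d/(Kn)$, for $K$ above a constant, requires $\Omega(K)^{d-2}/\bar\epsilon$ parties;
2. an exponential lower bound persists at an inverse-polynomial margin if the local classifiers have VC dimension $O(d)$;
3. $O(K)^{d+1}\log(2Kn/d)/\bar\epsilon$ parties suffice, as soon as $n\ge d+1$.

Sec. 2 defines the setting. Sec. 3 gives the lower bounds and Sec. 4 the algorithms. We discuss related work in Sec. 5 and the original experiments in Sec. 6, and conclude in Sec. 7. The longer proofs are in the Appendix.

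## 2 Preliminary

### 2.1 Transfer protocols

Features lie in the unit ball of $\mathbb R^d$, $d\ge3$, and labels in $\{-1,1\}$. Let $h_w(x)=\mathrm{sign}(w^Tx)$ with $\mathrm{sign}(0)=1$, and let $\mathrm{err}(h)=P(h(x)\ne y)$. A distribution $P$ is *separable* if $yw_*^Tx>0$ almost surely for some unit vector $w_*$. It has *margin* $\mu$ if $yw_*^Tx\ge\mu$ almost surely. We write $f=h_{w_*}$. The letters $c,C$ denote positive absolute constants.

Party $j$ holds $S^{(j)}\sim P^n$. The auxiliary data $X=(x_1,\dots,x_N)$ are i.i.d. from the marginal of $P$. All these samples are independent. A *transfer protocol* has two steps.

1. Party $j$ forms a classifier $h_j$. The value $h_j(x)$ is any measurable function of $x$, $S^{(j)}$ and a shared random seed $\omega$ independent of the data.
2. An aggregator receives its *view*, which consists of $X$, $\omega$ and all $MN$ votes $h_j(x_i)$. It outputs a classifier $\hat h$ of any type, possibly at random.

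Both algorithms of Hamm et al. are transfer protocols. They use only the soft labels $\alpha(x_i)=\frac1M\sum_jI[h_j(x_i)=1]$.

### 2.2 Differential privacy

A protocol is $\epsilon$-*private* if, for every $X$, replacing one party's whole sample changes the probability of any event about $\hat h$ by a factor of at most $e^\epsilon$ (Dwork et al., 2006). The total variation distance (TV) between the two output laws is then at most $1-e^{-\epsilon}\le\bar\epsilon$. We allow $\epsilon=\infty$, which means no privacy.

If one party changes a score $q(g)$ by at most $D$, then choosing $g$ with probability proportional to $\exp(\bar\epsilon q(g)/(2D))$ is $\epsilon$-private. This is the exponential mechanism (McSherry and Talwar, 2007).

### 2.3 Covers and uniform convergence

Under any probability measure, a class of VC dimension $V\ge1$ can be covered to disagreement probability $\zeta\in(0,1)$ by $(C/\zeta)^V$ classifiers (Haussler, 1995).

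Given $0<r<1/2$, let $\rho(g,h)$ be the fraction of the first $N_0=\lceil Cd\log(1/r)/r\rceil$ auxiliary samples on which $g$ and $h$ differ. The classifiers $\pm h_w$ have VC dimension $O(d)$. By relative uniform convergence (Li et al., 2001), with probability at least $1-r$, every such classifier $h$ satisfies

$$\rho(h,f)\le2\,\mathrm{err}(h)+r,\qquad \mathrm{err}(h)\le2\rho(h,f)+r.\tag{1}$$

Let $G$ contain one classifier $h_w$ for each linear labeling of these samples. It depends only on $X$ and contains some $g_*$ with $\rho(g_*,f)=0$. Sauer's lemma gives $\log|G|\le d\log(eN_0/d)=O(d\log(1/r))$.

## 3 Hiding knowledge from the ensemble

### 3.1 A hard distribution

Let $m=d-2$. Fix $s,\gamma\in(0,1]$, a vector $a\in[-1,1]^m$ and a sign $\theta$. The distribution $P_{a,\theta}$ has two parts.

- With probability $1-s$, it gives the *default* sample $x=(0,0,1)/d$, $y=1$.
- With probability $s$, it gives a *hidden* sample. Here $u\in[-1,1]^m$ and $y\in\{-1,1\}$ are uniform and independent, and

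$$x=\big(u,\ a^Tu+\theta y\gamma,\ 0\big)/d.$$

All features lie in the unit ball. The direction $(-\theta a,\theta,1)$ separates them with margin at least $\gamma d^{-3/2}$.

The hidden samples lie on two nearby parallel sheets, and $\theta$ decides which sheet is positive. The marginal does not depend on $\theta$. So the auxiliary data locate the sheets but say nothing about their labels.

A party has the opposite problem. With fewer than $m$ hidden samples, it cannot locate the sheets, even with the help of the point it is voting on. It knows the labels of its samples, but not which sheet they lie on.

### 3.2 Lower bound for arbitrary local classifiers

**Theorem 1.** *Let $1\le k\le d-2$ be an integer, $s\in(0,1]$ and $\eta\in(0,1)$. For all $n,M,N$ and every $\epsilon$-private transfer protocol, there is a separable $P$ with*

$$E[\mathrm{err}(\hat h)]\ \ge\ \frac s2\Big(1-2\bar\epsilon M\binom nk s^k-\eta\Big).\tag{2}$$

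The proof also applies when the local classifiers return scores from any finite set.

**Corollary 2.** *The worst-case expected error of every $\epsilon$-private transfer protocol is at least*

$$\frac14\min\Big\{1,\ \frac{d-2}{en}\,(8\bar\epsilon M)^{-1/(d-2)}\Big\}.\tag{3}$$

*In particular, guaranteeing error $d/(Kn)<1/4$ requires $\bar\epsilon M\ge\frac18(K/33)^{d-2}$. If $n\le d-3$, the worst-case expected error is at least $1/2$ for every $M$.*

*Proof.* Take $k=d-2$, $\eta=1/4$ and $s$ equal to the minimum in (3), and use $\binom nk\le(en/k)^k$. The second claim follows from $d-2\ge d/3$ and $12e<33$. For the last claim, take $k=n+1$, $s=1$ and $\eta\to0$. ∎

### 3.3 A polynomially small margin suffices

Theorem 1 chooses $\gamma$ after the protocol and gives no bound on it. For local classifiers of bounded capacity, the margin can be made explicit.

**Theorem 3.** *In Theorem 1, let $d\ge4$ and $k\le d/2$. Suppose that for each $j$ and $\omega$, the classifiers that party $j$ can produce have VC dimension at most $V$, where $V\ge1$. Then (2) holds for some $P$ with margin at least*

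$$\Big(\frac{\eta}{MNd}\Big)^{C(1+V/d)}.$$

For linear local classifiers and constant $\eta$, this margin is $1/\mathrm{poly}(M,N,d)$, with a degree independent of $d$. Taking $k=\lfloor d/2\rfloor$ gives (3) with $\lfloor d/2\rfloor$ in place of $d-2$.

## 4 Finding a near-optimal private classifier

We first match the error of one party, and then go below it. Throughout, the *SVM* of a sample is $h_w$, where $w$ minimizes $\|w\|^2$ subject to $yw^Tx\ge1$ on the sample. If this is infeasible, we set $w=0$.

### 4.1 Typical and rare local classifiers

A typical SVM has error $O(d/n)$, but a few are much better. The first claim below is the classical leave-one-out bound (Vapnik, 1998). The second is a simple form of a bound of Campi and Garatti (2008).

**Lemma 4.** *Let $h$ be the SVM of $n_1\ge d$ samples from a separable $P$. Then $E[\mathrm{err}(h)]\le d/(n_1+1)$. For $0<r\le d/n_1$,*

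$$\Pr(\mathrm{err}(h)\le r)\ \ge\ \frac12\Big(\frac{n_1r}{2ed}\Big)^d.$$

*Proof.* By the optimality conditions, $w$ is a nonnegative combination of vectors $y_ix_i$ whose constraints are tight. By Carathéodory's theorem, at most $d$ of them suffice. Every subsample containing these has the same SVM. So leaving out one of $n_1+1$ samples causes a mistake on it in at most $d$ cases, which gives the first claim.

Now draw $n_2=\lfloor2d/r\rfloor\ge n_1$ samples. By Markov's inequality, their SVM has error at most $r$ with probability at least $1/2$. A random subsample of size $n_1$ is itself i.i.d. Given the $n_2$ samples, it has the same SVM with probability at least $\binom{n_1}d/\binom{n_2}d\ge(n_1/(en_2))^d$. ∎

### 4.2 First attempt: following the consensus

Let every party submit its SVM, and select privately a classifier close to most of them. This is an instance of sample-and-aggregate (Nissim et al., 2007).

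**Lemma 5.** *Let $n>d$, $\bar\epsilon M\ge Cd\log(2n/d)$ and $N\ge Cn\log(2n/d)$. Then some $\epsilon$-private transfer protocol has expected error at most $64d/n$ for every separable $P$.*

*Proof.* Let $r=4d/n$. We may assume $r<1/16$. Apply the exponential mechanism on $G$ to $q(g)=\#\{j:\rho(h_j,g)\le3r\}$.

By Lemma 4, each $h_j$ has error at most $r$ with probability at least $3/4$. By Hoeffding's inequality, at least $2M/3$ of them do, except with probability $e^{-M/72}\le r$. Assume this and (1). Then $q(g_*)\ge2M/3$. Any $g$ with error above $13r$ has $\rho(g,f)>6r$, and hence $q(g)\le M/3$. Such a $g$ is selected with probability at most $|G|e^{-\bar\epsilon M/6}\le r$. The expected error is at most $16r$. ∎

Thus error $64d/n$ takes nearly linearly many parties. By Corollary 2, error $d/(66n)$ takes at least $2^{d-5}/\bar\epsilon$.

### 4.3 Identifying the rare accurate parties

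To do better, the aggregator has to recognize the unusually good classifiers of Lemma 4. It has no labels, and no single party has enough data to certify an error far below $1/n$. However, parties whose classifiers nearly agree on the auxiliary data can pool their validation results. Each party reports its result through the sign of its classifier.

> **Algorithm 1** Private transfer by pooled validation
>
> **Input:** $S^{(1)},\dots,S^{(M)}$, $X$, $\epsilon$, $K\ge1$
>
> **Output:** a linear classifier $\hat h$
>
> Set $\ell=\lfloor n/(d+1)\rfloor$, $r=d/(6004Kn)$ and $\tau=84\ell r$.
>
> **Each party $j$:**
> 1. Compute the SVM $h$ of the first $d\ell$ samples.
> 2. If $h$ or $-h$ is correct on all of the next $\ell$ samples, let $h_j$ be that classifier. Otherwise choose $h_j\in\{h,-h\}$ by a fair coin.
>
> **Aggregator:**
> 1. For $g\in G$, compute $q(g)=\sum_jZ_j(g)$, where
> $$Z_j(g)=\tau\,I[\rho(h_j,g)\le3r]-I[\rho(-h_j,g)\le3r].$$
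> 2. Output $g$ with probability proportional to $\exp(\bar\epsilon q(g)/4)$.

A candidate gets a small reward from each party that submits a classifier near it. It gets a large penalty from each party that submits the negation of such a classifier. All other parties are ignored.

### 4.4 Privacy and performance

**Theorem 6.** *Let $n\ge d+1$ and $K\ge1$. Algorithm 1 is an $\epsilon$-private transfer protocol. If*

$$\bar\epsilon M\ge(CK)^{d+1}\log\frac{2Kn}d,\qquad N\ge CKn\log\frac{2Kn}d,$$

*then $E[\mathrm{err}(\hat h)]\le d/(Kn)$ for every separable $P$.*

Together with Corollary 2, this locates the necessary local sample size up to an additive constant. With $d+1$ samples per party, the error can be driven to zero. With $d-3$, it stays at $1/2$.

**Corollary 7.** *Let $n>d$, $\log n\le2^d$ and $Cd\log(2n/d)\le\bar\epsilon M\le2^{d^2}$. The infimum of the worst-case expected error, over all $N$ and all $\epsilon$-private transfer protocols, is $\Theta\big(\frac dn(\bar\epsilon M)^{-1/d}\big)$.*

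*Proof.* In this range, the powers of $\bar\epsilon M$ with exponents $1/(d-2)$, $1/d$ and $1/(d+1)$ agree up to absolute constant factors. The lower bound is then (3). For the upper bound, put $K=c(\bar\epsilon M)^{1/(d+1)}\le2^d$, so that $\log(2Kn/d)\le2^{d+1}$. Use Theorem 6 if $K\ge1$, and Lemma 5 otherwise. ∎

### 4.5 Extension to a fixed margin

The margin in Theorem 3 has to shrink polynomially as $M$ and $N$ grow. At a fixed margin, the soft labels of one-sample parties are already enough. The following result adapts to votes an idea of Daniely and Feldman (2019): the marginal and $E[yx]$ together identify a large-margin classifier.

**Theorem 8.** *For $n=1$ and $N\ge d$, there is an $\epsilon$-private transfer protocol that uses the votes only through the soft labels and, for every $P$ with margin $\mu$, satisfies*

$$E[\mathrm{err}(\hat h)]\le\frac C\mu\Big(\sqrt{\frac dN}+\frac1{\sqrt M}+\frac{d\log(eN/d)}{\bar\epsilon M}\Big)^{1/2}.$$

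## 5 Related work

Transfer through auxiliary data also underlies PATE (Papernot et al., 2017) and one-shot federated distillation (Guha et al., 2019). Bassily et al. (2018) and Liu et al. (2021) gave learning guarantees for PATE. In the noiseless case, these do not go below the error bound of one teacher. Liu et al. also showed that PATE is inconsistent in the agnostic setting. Our lower bound needs no label noise and covers every use of the votes.

Several lower bounds are known for short or locally private messages. Daniely and Feldman (2019) and Dagan and Feldman (2020) proved exponential lower bounds for non-interactive learning of halfspaces with one sample per party. For one-shot convex optimization with $B$-bit messages, Salehkaleybar et al. (2021) obtained a term $(MB)^{-1/d}n^{-1/2}$, which resembles our rate but vanishes as $B$ grows. Dubey and Huo (2026) study bandwidth limits in federated distillation. In our setting each party supplies $N$ bits, and (3) does not weaken with $N$.

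The closest constructions are those of Steinhardt et al. (2016) for parities and of Feldman and Ghazi (2017) for hyperplanes over finite fields. We take from them the idea that a few points on a random hyperplane look generic. Here the classifiers are real halfspaces, the aggregator may learn the hyperplane, and the votes are evaluated at points that depend on it. Placing the hard instance on a rare part of the distribution follows Ehrenfeucht et al. (1989). Lemma 10 is a quantitative variant of the smoothing property of the Radon transform (Natterer, 1986).

Private selection from a cover built on public data is due to Beimel et al. (2016) and Alon et al. (2019). Their results show that a curator holding the raw samples needs only polynomially many parties. So the exponential cost found here is not caused by privacy.

## 6 Relation to the original experiments

The two binary tasks of Hamm et al. use local logistic regression, with $(d,n)=(123,22)$ for intrusion detection and $(50,9)$ for malicious URLs. Both have $n+1\le d/2$. Theorem 3 with $k=n+1$ and $s=1$ therefore applies. For each $M$ and $N$, it gives separable data of inverse-polynomial margin on which any given aggregator has error at least $(1-\eta)/2$. The gains they observed must thus rely on properties of those datasets beyond dimension and separability. Theorem 8 shows that a margin is one property a transfer protocol can exploit.

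## 7 Conclusion

Votes on auxiliary data can be aggregated privately to arbitrary accuracy. Without assumptions on the distribution, however, $M$ parties improve on one party by a factor of only about $M^{1/d}$.

For $\bar\epsilon M$ beyond $2^{d^2}$, our bounds leave the exponent between $1/(d+1)$ and $1/(d-2)$. Our aggregators take time exponential in $d$. The lower bounds do not cover protocols that read the local parameters, query points of their own design, or show the auxiliary data to the parties before training.

## A Proofs

In Secs. A.1–A.4, $a$ is uniform on $[-1,1]^m$ and $R=m+1$.

### A.1 Lemma 9

In the *censored* experiment, each party with at least $k$ hidden samples has its data replaced by $n$ default samples. Let $\Delta(\gamma)$ be the average over $a$ of the TV between the censored views under $P_{a,1}$ and $P_{a,-1}$.

**Lemma 9.** *If $\Delta(\gamma)\le\eta$, then (2) holds for some $P_{a,\theta}$.*

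*Proof.* The expected number of censored parties is at most $M\binom nks^k$. Replace their data one at a time and use privacy. For each $(a,\theta)$, censoring changes the output law by at most $\bar\epsilon M\binom nks^k$ in TV. Hence, for some $a$, the two uncensored output laws are within TV

$$D=2\bar\epsilon M\binom nks^k+\eta.$$

Let $b(h)\in[0,s]$ be the probability under $P_{a,1}$ that a sample is hidden and misclassified by $h$. Under $P_{a,-1}$ this probability is $s-b(h)$. So the two expected errors sum to at least

$$s+E_{\theta=1}[b(\hat h)]-E_{\theta=-1}[b(\hat h)]\ge s(1-D).$$

One of them is at least $s(1-D)/2$. ∎

To bound $\Delta$, we condition on $\omega$ and on the positions and labels of each party's hidden samples after censoring. These are independent of $a$, and their law does not depend on $\theta$ or $\gamma$. A party then has $\kappa\le k-1$ hidden samples with fixed labels $y\in\{-1,1\}^\kappa$. Its classifier is a function of

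$$(U,\ Ua+\theta\gamma y),\tag{4}$$

where $U$ is uniform on $[-1,1]^{\kappa\times m}$. The matrices of different parties are independent of each other and of $(a,X)$.

### A.2 Proof of Theorem 1

We use the following fact. If a random vector $W$ has a density and $F$ is measurable with finitely many values, then

$$\Pr\big(F(W+v)\ne F(W)\big)\to0\quad\text{as }v\to0.\tag{5}$$

For a bounded density with bounded support, this is continuity of translation in $L^1_{\rm loc}$. The general case follows by approximating the density in $L^1$.

Couple the two censored experiments by using the same $a$, $X$, matrices $U$ and conditioning variables. Consider one party's vote on a hidden auxiliary sample $(u,a^Tu+\sigma\gamma,0)/d$, and condition on the sign $\sigma$. Put

$$W=(U,\ u,\ Ua,\ a^Tu).$$

Since $\kappa+1\le m$, the rows of $U$ and the vector $u$ are almost surely linearly independent. Given these, $(Ua,a^Tu)$ is a surjective linear image of $a$. So $W$ has a density.

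The vote equals $F\big(W+(0,0,\theta\gamma y,\sigma\gamma)\big)$ for a function $F$ that does not depend on $\theta$ or $\gamma$. By (5), the votes for $\theta=1$ and $\theta=-1$ both equal $F(W)$ with probability tending to one as $\gamma\to0$. For a default auxiliary sample, use $W=(U,Ua)$ instead.

Dominated convergence removes the conditioning. A union bound over the $MN$ votes gives $\Delta(\gamma)\to0$. Lemma 9 completes the proof. ∎

### A.3 Lemma 10

**Lemma 10.** *Let $1\le\kappa\le m/2$ and $y\in\{-1,1\}^\kappa$. Let $\psi$ be a measurable function on $[-1,1]^{\kappa\times m}\times\mathbb R^\kappa$ with at most $L$ values. Let $Q_{a,z}$ be the law of $\psi(U,Ua+zy)$ for uniform $U$. For $\beta,\gamma\in(0,1]$,*

$$E_a\,\mathrm{TV}(Q_{a,\gamma},Q_{a,-\gamma})\le\beta+C\gamma m^2(L/\beta^2)^{2/m}.$$

*Proof.* For each value $b$ of $\psi$, define

$$A_b(U,t)=I[\psi(U,t)=b,\ \|t\|_\infty\le R],\qquad F_b(a,z)=E_U\,A_b(U,Ua+zy).$$

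Then $\sum_bF_b\le1$, and $F_b(a,z)=Q_{a,z}(b)$ for $|z|\le1$. With $\nu=\delta_\gamma-\delta_{-\gamma}$, the TV equals $\frac12\sum_b|\int F_b(a,z)\,d\nu(z)|$. We split $\nu$ by frequency, using $\widehat F(\xi)=\int F(t)e^{-i\xi^Tt}dt$.

Fix a real Schwartz function $\chi$ on $\mathbb R$ with $0\le\widehat\chi\le1$ and $\widehat\chi=1$ on $[-1,1]$. For $T\ge1$, let $\nu_0$ be the convolution of $\nu$ with $z\mapsto\kappa T\chi(\kappa Tz)$, and let $\nu_1=\nu-\nu_0$.

*Low frequencies.* The total mass of $|\nu_0|$ is at most $2\gamma\kappa T\|\chi'\|_1$. So $\nu_0$ contributes at most $C\gamma\kappa T$ to the TV.

*High frequencies.* We have $|\widehat\nu_1|\le2$, and $\widehat\nu_1=0$ on $[-\kappa T,\kappa T]$. Put $H_b(a)=\int F_b(a,z)\,d\nu_1(z)$. Since $|\xi^Ty|\le\kappa\|\xi\|_\infty$, Fourier inversion in $t$ gives

$$H_b(a)=(2\pi)^{-\kappa}\int_{\|\xi\|_\infty>T}E_U\big[\widehat A_b(U,\xi)e^{i\xi^TUa}\big]\,\widehat\nu_1(-\xi^Ty)\,d\xi.\tag{6}$$

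To justify this, first convolve $A_b$ in $t$ with a narrow Gaussian. This does not increase $|\widehat A_b|$, so the bounds below hold uniformly. For each $z$, the pair $(U,Ua+zy)$ has a density. Hence the smoothed $H_b$ converges to $H_b$ in $L^1(a)$ as the Gaussian shrinks.

For every square-integrable $B$ and $\xi\ne0$,

$$E_a\big|E_U[B(U)e^{i\xi^TUa}]\big|^2\le(2/\|\xi\|_\infty)^m\,E_U|B|^2.\tag{7}$$

To see this, choose $l$ with $|\xi_l|=\|\xi\|_\infty$ and fix all rows of $U$ except row $l$. The fixed rows contribute a factor of modulus one. Extend the integral over $a$ to $\mathbb R^m$ and apply Plancherel's theorem in row $l$. This gives the factor $(\pi/(2|\xi_l|))^m$. Jensen's inequality over the other rows gives (7).

Next, since $\kappa\le m/2$,

$$J:=\int_{\|\xi\|_\infty>T}(2/\|\xi\|_\infty)^m\,d\xi=\frac{\kappa\,2^{m+\kappa}}{m-\kappa}\,T^{\kappa-m}\le2^{m+\kappa}T^{-m/2}.$$

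Let $v_b=E_U\int A_b(U,t)\,dt$, so that $\sum_bv_b=(2R)^\kappa$. Apply to (6), in order, the triangle inequality, (7), Cauchy–Schwarz in $\xi$ and Plancherel in $t$. We obtain

$$E_a|H_b|\le2(2\pi)^{-\kappa/2}\sqrt{Jv_b}.$$

Summing over $b$ by Cauchy–Schwarz,

$$\frac12\sum_bE_a|H_b|\le\big(L\,2^m(2R/\pi)^\kappa\,T^{-m/2}\big)^{1/2}\le\sqrt L\,(4R/T)^{m/4}.$$

The choice $T=4R(L/\beta^2)^{2/m}$ makes the right side equal to $\beta$. Adding the low-frequency term proves the lemma. ∎

### A.4 Proof of Theorem 3

Condition as in (4). Here $\kappa\le k-1\le m/2$. Lemma 10 does not apply directly to a party's votes, because they depend on $a$ through $X$ as well. We first replace each classifier by one from a short fixed list.

*Replacing the classifiers.* Consider the probability measure with mass $1/2$ on the default point and mass $1/2$ spread uniformly on

$$\{(u,t,0)/d:\ u\in[-1,1]^m,\ |t|\le R\}.$$

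Set $\zeta=(\eta/(24dMN))^3$. For each party, fix a $\zeta$-cover of its class under this measure, of size $L\le(C/\zeta)^V$. Let $\tilde h_j$ be the first member within $\zeta$ of $h_j$. The two agree at the default point, since $\zeta<1/2$.

*The votes rarely change.* Fix $\theta$, a party $j$ and a hidden auxiliary sample $(u,t,0)/d$, where $t=a^Tu+\sigma\gamma$. Let $B$ be the set of $t'\in[-R,R]$ such that $h_j$ and $\tilde h_j$ differ at $(u,t',0)/d$. It is determined by $(U,Ua,u)$. Since $u$ is independent of $(U,a)$, its expected length is at most $4R\zeta$.

Let $v$ be the orthogonal projection of $u$ onto $\ker U$, and put $\lambda=\zeta^{1/3}$. A unit vector in $\ker U$ has a coordinate of size at least $m^{-1/2}$. Its inner product with $u$ therefore has density at most $\sqrt m/2$, so $\Pr(\|v\|<\lambda)\le\sqrt m\,\lambda$.

Condition on $U,u,\sigma$ and the line $a+\mathbb Rv$. This fixes $Ua$, and hence $B$. The vector $a$ is uniform on the chord that the line cuts from the cube. If that chord is shorter than $\lambda$, then $a$ is within $\lambda$ of the boundary, which has unconditional probability at most $m\lambda$. If both the chord length and $\|v\|$ are at least $\lambda$, then $t$ is uniform on an interval of length at least $\lambda^2$. Consequently,

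$$\Pr(t\in B)\le2m\lambda+4R\zeta/\lambda^2\le6d\lambda=\frac{\eta}{4MN}.$$

Replacing every $h_j$ by $\tilde h_j$, for both values of $\theta$, thus changes $\Delta$ by at most $\eta/2$.

*Comparing the new views.* Given $a$, the $\tilde h_j$ are independent of each other and of $X$, and the law of $X$ does not depend on $\theta$. Each $\tilde h_j$ is a function of (4) with at most $L$ values. Parties with $\kappa=0$ do not depend on $\theta$. Apply Lemma 10 to the others with $\beta=\eta/(4M)$ and sum:

$$\Delta(\gamma)\le\frac\eta2+\frac\eta4+CM\gamma m^2(L/\beta^2)^{2/m}.$$

This is at most $\eta$ for $\gamma=(\eta/(MNd))^{C'(1+V/d)}$, with $C'$ a large absolute constant. Lemma 9 and the margin bound $\gamma d^{-3/2}$ complete the proof. ∎

### A.5 Proof of Theorem 6

The aggregator uses only $X$ and the votes. We have $n/(4d)\le\ell\le n/d$, so

$$c/K\le\ell r\le1/6004,$$

and in particular $\tau\le1$. One party changes each score by at most $1+\tau\le2$. This proves privacy.

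Fix $X$ satisfying (1). Condition on a party's SVM, and let $h$ be either that classifier or its negation. If $\mathrm{err}(h)=t$, the party submits $-h$ with probability

$$\varphi(t)=\tfrac12\big(1-(1-t)^\ell+t^\ell\big),\qquad\text{where}\quad\tfrac14\min\{\ell t,1\}\le\varphi(t)\le\ell t.$$

For a candidate $g$, at most one of the two orientations is within $3r$ of $g$ in $\rho$. If neither is, then $Z_j(g)=0$. If $h$ is, then $Z_j(g)=-1$ with probability $\varphi=\varphi(\mathrm{err}(h))$, and $Z_j(g)=\tau$ otherwise. Put $\Lambda=\log(|G|/r)$.

*The good candidate.* If $\rho(h,g_*)\le3r$, then $\mathrm{err}(h)\le7r$ by (1), and $\varphi\le\tau/12$. The conditional expectation of $e^{-Z_j(g_*)}$ is then at most

$$e^{-\tau}+e\tau/12\le1-\tau/4.$$

By (1), this case occurs whenever the SVM has error at most $r$. By Lemma 4 with $n_1=d\ell$, that has probability at least $p=\frac12(\ell r/(2e))^d$. Independence gives $E[e^{-q(g_*)}]\le e^{-Mp\tau/4}$. So, except with probability $r$,

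$$q(g_*)\ge Mp\tau/4-\Lambda.$$

*Bad candidates.* Call $g$ bad if $\mathrm{err}(g)>6000r$. If $\rho(h,g)\le3r$ for a bad $g$, then (1) and the triangle inequality give $\rho(h,f)>2996r$, and so $\mathrm{err}(h)>1344r$. Hence $\varphi\ge336\ell r=4\tau$. The conditional expectation of $e^{Z_j(g)}$ is at most

$$e^\tau-(1-1/e)\varphi\le1+2\tau-\varphi/2\le1.$$

Thus $E[e^{q(g)}]\le1$. By Markov's inequality and a union bound, all bad candidates have $q(g)\le\Lambda$, except with probability $r$.

*Selection.* We have $p\tau\ge(c/K)^{d+1}$ and $\Lambda=O(d\log(2Kn/d))$. The assumption on $M$ therefore gives $\bar\epsilon Mp\tau\ge24\Lambda$. On the two events above, a bad candidate is selected with probability at most

$$|G|\exp\Big(-\frac{\bar\epsilon}4\Big(\frac{Mp\tau}4-2\Lambda\Big)\Big)\le|G|e^{-\Lambda}=r.$$

Including the failure of (1), the expected error is at most $6000r+4r=d/(Kn)$. ∎

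### A.6 Proof of Theorem 8

A party with sample $(x,y)$ draws its own $v\sim\mathcal N(0,I)$ and submits the classifier $y\,h_v(x)\,h_v(\cdot)$. Write $\langle g,h\rangle=E_x[g(x)h(x)]$, and let $\langle g,h\rangle_X$ be its empirical version. Build $G$ from all $N$ auxiliary samples. Apply the exponential mechanism to

$$q(g)=2\langle2\alpha-1,g\rangle_X-E_v\langle h_v,g\rangle_X^2.$$

One party changes $q$ by at most $4/M$. Since $q(g_*)=q(f)$, the standard utility bound for this mechanism gives $E[q(f)-q(\hat h)]\le8\log|G|/(\bar\epsilon M)$.

The population score is

$$q_0(g)=E_v\big[2\langle h_v,f\rangle\langle h_v,g\rangle-\langle h_v,g\rangle^2\big].$$

At each $x$, the variable $2\alpha(x)-1$ has mean $E_v[\langle h_v,f\rangle h_v(x)]$ and variance at most $1/M$. Products of two linear classifiers have VC dimension $O(d)$, so their empirical means converge uniformly with expected deviation $O(\sqrt{d/N})$. Therefore, with the supremum over linear $g$,

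$$E\sup_g|q(g)-q_0(g)|\le2/\sqrt M+C\sqrt{d/N}.$$

Finally, $E_v[v\,h_v(x)]=\sqrt{2/\pi}\,x/\|x\|$, and $f-g=2y$ wherever $g$ errs. Cauchy–Schwarz against $w_*^Tv$ gives

$$q_0(f)-q_0(g)=E_v\langle h_v,f-g\rangle^2\ge\frac2\pi\Big(E_x\Big[(f-g)(x)\frac{w_*^Tx}{\|x\|}\Big]\Big)^2\ge\frac8\pi\mu^2\,\mathrm{err}(g)^2.$$

Combine the three bounds with $\log|G|\le d\log(eN/d)$ and apply Jensen's inequality. ∎
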